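# On the abundance of extreme dual feasible functions for vector packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremality is used to select, among the maximal dual feasible functions, those that are needed for lower bounds. Here it is shown that this criterion excludes very little in vector packing. Every maximal function on $[0,1]^m$, continuous or not, is a section of an explicit extreme function on $[0,1]^{m+1}$, and the further dimension cannot be avoided in general. For $m\ge2$, the extreme functions form a dense $G_\delta$ set among the continuous maximal functions on $[0,1]^m$. A continuous maximal function that satisfies a quantitative strict superadditivity condition can even be made extreme by a change on a set of arbitrarily small measure. Moreover, for $m\ge2$ every continuous maximal function is, up to any given error, the only optimal one for some instance.

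**Keywords:** Dual feasible functions; extremality; vector packing; approximation; master polytopes

## 1. Introduction

Dual feasible functions give quickly computable lower bounds for packing problems and valid inequalities for integer programs, see [Alves, Clautiaux, de Carvalho, Rietz 2016]. In the $m$-dimensional vector packing problem (mD-VPP), items of different non-zero sizes $\mathbf l_1,\dots,\mathbf l_n\in[0,1]^m$ with demands $b_1,\dots,b_n\in\mathbb N$ are distributed over as few bins as possible. The sizes in one bin may add up to at most $\mathbf w:=(1,\dots,1)^\top$. Inequalities between vectors are meant componentwise, $\mathbf o$ is the zero vector, and $\mathbf e_d$ is the $d$-th unit vector.

**Definition 1.** *A function $f:[0,1]^m\to[0,1]$ is a* vector packing dual feasible function (VP-DFF)*, if every finite family of vectors $\mathbf x_i\in[0,1]^m$ satisfies*
$$\sum_i\mathbf x_i\le\mathbf w\ \Longrightarrow\ \sum_i f(\mathbf x_i)\le1 .$$
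*It is* maximal (VP-MDFF)*, if no other VP-DFF $g$ satisfies $g\ge f$. The set of VP-MDFFs is denoted by $\mathcal M_m$. A function $f\in\mathcal M_m$ is* extreme*, if $2f=g+h$ with $g,h\in\mathcal M_m$ implies $g=h$.*

Each VP-DFF gives the lower bound $z[f]:=\sum_i b_if(\mathbf l_i)$. The midpoint of two functions never beats both of them, which motivated the search for extreme functions in [Rietz, Alves, de Carvalho 2010] and [Rietz, Alves, de Carvalho 2012]. The notion was carried over to vector packing in [Rietz, Alves, de Carvalho, Clautiaux 2013]. That paper shows that $g(\mathbf u^\top\mathbf x)$, with $\mathbf u\ge\mathbf o$ and $\mathbf u^\top\mathbf w=1$, is extreme if $g\in\mathcal M_1$ is an extreme staircase function without isolated points. It leaves open what extreme VP-MDFFs can look like in general, and hence how much of $\mathcal M_m$ may really be discarded.

The closest earlier results concern unbounded domains. In the model of [Gomory, Johnson 1972], extreme functions are dense among the continuous minimal ones, for one row [Basu, Hildebrand, Molinaro 2017] and, with rational right-hand side, for several rows [Lebair, Basu 2017]. For one row, the values on a finite subgroup can be kept in such an approximation [Köppe, Zhou 2018]. A density theorem for continuous symmetric maximal dual feasible functions on $\mathbb R$ is due to [Köppe, Wang 2018]. These results rest on the two-slope theorem and its generalizations, which use a full neighbourhood of the origin. They do not pass to the cube by restriction. The two-slope theorem is false on $[0,1]$ [Köppe, Wang 2017], and a function that is extreme on $\mathbb R$ need not be extreme on $[0,1]$ [Rietz, Alves, de Carvalho, Clautiaux 2013].

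Two main results are proved here.

- Theorem 2 is exact and needs no regularity. After one redundant capacity constraint is added, *every* VP-MDFF is the restriction of an extreme one. In particular, the diagonals of the extreme functions on $[0,1]^2$ are precisely all maximal functions on $[0,1]$.
- Theorem 3 keeps the dimension $m\ge2$. A typical continuous VP-MDFF, in the sense of Baire category, is extreme. This remains true if the values of a continuous *strict* VP-MDFF are prescribed on a *thin* symmetric set that avoids the origin (Definition 2). Such a set may have measure arbitrarily close to 1.

Section 5 draws the consequences for lower bounds and for the facets of master polytopes.

## 2. Maximal functions and their perturbations

The following characterization is Theorem 2 of [Rietz, Alves, de Carvalho, Clautiaux 2013], see also [Alves, de Carvalho, Clautiaux, Rietz 2014].

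**Theorem 1.** *A function $f:[0,1]^m\to[0,1]$ belongs to $\mathcal M_m$ if and only if it is non-decreasing, superadditive ($f(\mathbf x+\mathbf y)\ge f(\mathbf x)+f(\mathbf y)$ for $\mathbf x+\mathbf y\le\mathbf w$) and symmetric ($f(\mathbf x)+f(\mathbf w-\mathbf x)=1$).*

Monotonicity already follows from superadditivity and $f\ge0$. A *triple* consists of three vectors $\mathbf x,\mathbf y,\mathbf z\in[0,1]^m$ with sum $\mathbf w$. Thus a symmetric function with values in $[0,1]$ belongs to $\mathcal M_m$ exactly when
$$\Delta f(\mathbf x,\mathbf y,\mathbf z):=1-f(\mathbf x)-f(\mathbf y)-f(\mathbf z)\ge0$$
for all triples. By Theorem 1, the set $\mathcal M_m$ is convex, and it is compact under pointwise convergence. If $f\in\mathcal M_n$ and $g_1,\dots,g_n\in\mathcal M_m$, then $f(g_1,\dots,g_n)\in\mathcal M_m$.

Write $\mu(\mathbf x):=(x_1+\dots+x_m)/m$, and let $\|\cdot\|$ be the supremum norm. Since $\lfloor1/\|\mathbf x\|\rfloor$ copies of $\mathbf x\ne\mathbf o$ fit into a bin, every $f\in\mathcal M_m$ satisfies
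$$f(\mathbf x)\le2\|\mathbf x\|\le2m\,\mu(\mathbf x).\tag{1}$$

Two known families in $\mathcal M_1$ will be needed, namely $f_{BJ,1}$ of [Burdett, Johnson 1977] and $f_{CCM,1}$ of [Carlier, Clautiaux, Moukrim 2007], see [Alves, Clautiaux, de Carvalho, Rietz 2016]. With the parameter $c=k+\frac12$, where $k\ge1$ is an integer, they read
$$\beta_k(t):=\frac{\lfloor ct\rfloor+\max\{0,\,2\,\mathsf{frac}(ct)-1\}}k,\qquad
\gamma_k(t):=\begin{cases}\lfloor ct\rfloor/k,&t<1/2,\\ 1/2,&t=1/2,\\ 1-\gamma_k(1-t),&t>1/2.\end{cases}$$
Both differ from the identity by at most $1/k$, and both equal $j/k$ on $[j/c,(j+\frac12)/c]$ for $j=0,\dots,k$. The function $\beta_k$ is continuous, and $\beta_k(t)\le2t$.

A function $p$ is a *perturbation* of $g\in\mathcal M_m$, if $g\pm p\in\mathcal M_m$. Hence $g$ is extreme if and only if $p=0$ is its only perturbation. The next lemma collects standard facts, compare Lemma 4 of [Rietz, Alves, de Carvalho, Clautiaux 2013]. Its last point will be used for Theorem 3.

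**Lemma 1.** *Let $p$ be a perturbation of $g\in\mathcal M_m$.*

1. *One has $p(\mathbf w-\mathbf x)=-p(\mathbf x)$ and $|p|\le\min\{g,1-g\}$.*
2. *If $\mathbf x\le\mathbf y$, then $|p(\mathbf y)-p(\mathbf x)|\le g(\mathbf y)-g(\mathbf x)$.*
3. *If $g(\mathbf x+\mathbf y)=g(\mathbf x)+g(\mathbf y)$, then $p(\mathbf x+\mathbf y)=p(\mathbf x)+p(\mathbf y)$.*
4. *If continuous functions $g_k\in\mathcal M_m$ converge uniformly to $g$, and $p_k$ is a perturbation of $g_k$, then a subsequence of $(p_k)$ converges uniformly to a continuous perturbation of $g$.*

*Proof.* Points 1–3 follow by applying Theorem 1 to $g+p$ and to $g-p$. In point 4, the $g_k$ are equicontinuous. Comparing two points with their componentwise minimum, point 2 shows that the $p_k$ are equicontinuous too. The Arzelà–Ascoli theorem gives the subsequence, and $\mathcal M_m$ is closed. □

## 3. Extension by one further dimension

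The following theorem cuts off a given function by two steep linear functions of a new variable. Each value $f(\mathbf x)$ is thereby encoded in the length of a ramp, which no perturbation can change.

**Theorem 2.** *Let $m\ge1$, $f\in\mathcal M_m$ and $0<\eta\le1/2$. Define $g:[0,1]^m\times[0,1]\to[0,1]$ by*
$$g(\mathbf x,y):=\begin{cases}\min\{f(\mathbf x),\ y/\eta\},&y\le1/2,\\ \max\{f(\mathbf x),\ 1-(1-y)/\eta\},&y\ge1/2.\end{cases}$$

*(a) The function $g$ is an extreme VP-MDFF on $[0,1]^{m+1}$.*

*(b) One has $g(\mathbf x,y)=f(\mathbf x)$ for $\eta\le y\le1-\eta$. If $\eta\le1/(2m)$, then*
$$g(\mathbf x,\mu(\mathbf x))=f(\mathbf x)\quad\text{for all }\mathbf x\in[0,1]^m .$$

*Proof.* (a) Both expressions equal $f(\mathbf x)$ for $y=1/2$, and $g$ is symmetric. Consider a triple $(\mathbf x_i,y_i)$, $i=1,2,3$. If all $y_i\le1/2$, then $\sum_ig(\mathbf x_i,y_i)\le\sum_if(\mathbf x_i)\le1$. Otherwise let $y_3>1/2$, so that $y_1+y_2<1/2$. A minimum of superadditive functions is superadditive, hence
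$$g(\mathbf x_1,y_1)+g(\mathbf x_2,y_2)\le g(\mathbf x_1+\mathbf x_2,y_1+y_2)=1-g(\mathbf x_3,y_3).$$
Therefore $g\in\mathcal M_{m+1}$.

Let $p$ be a perturbation of $g$, and put $r(y):=p(\mathbf w,y)$ for $0\le y\le\eta$. Since $g(\mathbf w,\eta)=1$, one has $r(\eta)=0$. For $y\le\eta f(\mathbf x)$, the comparable points $(\mathbf x,y)$ and $(\mathbf w,y)$ both have the value $y/\eta$. Lemma 1 (point 2) gives
$$p(\mathbf x,y)=r(y)\quad\text{for }0\le y\le\eta f(\mathbf x).\tag{2}$$
Symmetry implies $f(\mathbf w/2)=1/2$. For $y_1,y_2\in[0,\eta/2]$ it follows that $g(\mathbf w/2,y_1)+g(\mathbf w/2,y_2)=g(\mathbf w,y_1+y_2)$. By Lemma 1 (point 3) and (2),
$$r(y_1)+r(y_2)=r(y_1+y_2).$$
In particular $r(\eta/2)=0$. Moreover, $r(y)=r(2y)/2$ for $y\le\eta/2$, and $r(y)=r(y-\eta/2)$ for $y\ge\eta/2$. Thus $\|r\|\le\|r\|/2$, and the bounded function $r$ vanishes.

By (2), $p(\mathbf x,y)=0$ for $y\le\eta f(\mathbf x)$. On $[\eta f(\mathbf x),1/2]$ the function $g(\mathbf x,\cdot)$ is constant, so $p(\mathbf x,\cdot)$ is constant and hence zero there as well. Lemma 1 (point 1) yields $p=0$.

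(b) The first assertion is immediate. The second follows from (1) if $\mu(\mathbf x)\le1/2$, and by symmetry otherwise. □

The new coordinate $\mu(\mathbf x)$ is the average of the old ones, so it does not change the feasible packings. For $m=1$ and $\eta=1/2$, the theorem says that the median of $f(x)$, $2y$ and $2y-1$ is extreme and has the diagonal $f$. The construction preserves continuity, Lipschitz continuity and piecewise linearity.

The following example shows for every $m$ that the further dimension is necessary, even if only finitely many values of $f$ are to be kept.

**Example 1.** *Let $f(\mathbf x):=\min\{1,\max\{0,5\mu(\mathbf x)-2\}\}$, which is $f_{BJ,1}(\mu(\mathbf x);5/3)$. Suppose that $g\in\mathcal M_m$ agrees with $f$ at $\frac9{20}\mathbf w$, where the value is $1/4$, and at all points of $[0,1]^m\cap\frac1{15}\mathbb Z^m$ with $\mu\le2/5$. Rounding up to this grid shows that $g$ vanishes wherever $\mu\le1/3$. Hence every triple contains a zero of $g$.*

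*The functions $\chi_\pm(t):=t\pm t(1-t)(1-2t)$ are non-decreasing and symmetric on $[0,1]$, and they vanish at $0$. So $s+t\le1$ implies $\chi_\pm(s)+\chi_\pm(t)\le1$, and therefore $\chi_\pm\circ g\in\mathcal M_m$. These two functions have the midpoint $g$ and differ at $\frac9{20}\mathbf w$. Thus $g$ is not extreme.*

## 4. Extreme functions in the same dimension

In this section let $m\ge2$. For a continuous $f\in\mathcal M_m$ and an integer $k\ge1$, put
$$K:=6mk^2,\qquad C:=K+\tfrac12,\qquad\zeta:=mk/C,$$
$$F_k(\mathbf x):=\Big(1-\frac1k\Big)f\big(\beta_k(x_1),\dots,\beta_k(x_m)\big)+\frac{\mu(\mathbf x)}k .$$
This is a continuous VP-MDFF, and $CF_k$ grows at least at the rate $1/\zeta$ in each coordinate. Let $T_k:=\{j/(k+\frac12):j=0,\dots,k\}$. Since $2\zeta<1/(2k+1)$, the function $\beta_k$ is constant on $[t,t+2\zeta]\subseteq[0,1]$ for each $t\in T_k$. Hence
$$CF_k(\mathbf x+s\mathbf e_d)=CF_k(\mathbf x)+s/\zeta\qquad\text{if }x_d\in T_k\text{ and }0\le s\le2\zeta.\tag{3}$$
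For $\psi\in\{\beta_K,\gamma_K\}$ one has $\psi\circ F_k\in\mathcal M_m$ and
$$\|\psi\circ F_k-f\|\le\omega_f(1/k)+2/k,\tag{4}$$
where $\omega_f$ is the modulus of continuity of $f$. A point $\mathbf x$ is called *regular of level $j$*, if $CF_k(\mathbf x)=j+\frac14$ with $j\in\mathbb Z$. Near such a point, $\psi\circ F_k$ has the constant value $j/K$.

The first point of the next lemma carries the argument of Proposition 3 (point 2) of [Rietz, Alves, de Carvalho, Clautiaux 2013] from hyperplanes over to curved level sets. The second point links different levels.

**Lemma 2.** *Let $G:=\psi\circ F_k$ with $\psi\in\{\beta_K,\gamma_K\}$. Let $g\in\mathcal M_m$ agree with $G$ on $[0,2\zeta]^m$, and let $p$ be a perturbation of $g$.*

1. *If $g=G$ on a box $B=\{\mathbf x:\mathbf a\le\mathbf x\le\mathbf b\}$, then $p$ is constant on the regular points of $B$ of any one level.*
2. *There is an $\alpha\in[-1,1]$ with the following property. If $\mathbf x$ is regular of level $j$, $x_d\in T_k$, and $g=G$ at $\mathbf x$ and at $\mathbf x+\zeta\mathbf e_d$, then $\mathbf x+\zeta\mathbf e_d$ is regular of level $j+1$ and*
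$$p(\mathbf x+\zeta\mathbf e_d)=p(\mathbf x)+\alpha/K .$$

*Proof.* 1. Let $L\ne\emptyset$ be the compact set of regular points of level $j$ in $B$. For each $\mathbf x\in B$, the polygonal path from $\mathbf a$ via $\mathbf x$ to $\mathbf b$ meets $L$ in exactly one point, because $F_k$ is continuous and strictly increasing. This defines a map from $B$ onto $L$. It has a closed graph and is therefore continuous, so $L$ is connected. Each point of $L$ has a box-shaped neighbourhood in $B$ on which $g$ is constant. By Lemma 1 (point 2), $p$ is constant there too. Hence $p$ is constant on $L$.

2. By (3), the points $\frac54\zeta\mathbf e_d$, $d=1,\dots,m$, are regular of level 1, and $g(\zeta\mathbf e_d)=g(\frac54\zeta\mathbf e_d)=1/K$. Point 1 and Lemma 1 show that $p(\zeta\mathbf e_d)=p(\frac54\zeta\mathbf e_d)=\alpha/K$, with $\alpha\in[-1,1]$ independent of $d$. For $\mathbf x$ as stated, (3) gives the level of $\mathbf x+\zeta\mathbf e_d$, and thus $g(\mathbf x+\zeta\mathbf e_d)=g(\mathbf x)+g(\zeta\mathbf e_d)$. Lemma 1 (point 3) completes the proof. □

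Together with (4), the following proposition gives explicit extreme staircase approximations.

**Proposition 1.** *If $m\ge2$ and $f\in\mathcal M_m$ is continuous, then $\gamma_K\circ F_k$ is extreme for every $k\ge1$.*

*Proof.* Let $p$ be a perturbation of $g:=\gamma_K\circ F_k$. By Lemma 2, it has a single value $p_j$ on the regular points of level $j$. One has $p_0=0$, because $g$ vanishes on level 0. Also $p_{K/2}=0$, because $\mathbf w/2$ has level $K/2$.

The set $Y:=\{\mathbf x\in[0,1]^m:x_d\in T_k\text{ for some }d\}$ is connected, since $m\ge2$ and sections of the cube in different directions intersect. It contains $\mathbf o$ and a point above $\mathbf w/2$, so it meets every level $j=0,\dots,K/2-1$. Lemma 2 gives $p_{j+1}=p_j+\alpha/K$ for these $j$. Hence $\alpha=0$ and $p_0=\dots=p_{K/2}=0$.

If $F_k(\mathbf x)\le1/2$, then the path from $\mathbf o$ via $\mathbf x$ to $\mathbf w$ contains a regular point of level $\lfloor CF_k(\mathbf x)\rfloor$. This point is comparable with $\mathbf x$ and has the same value of $g$. Thus $p(\mathbf x)=0$, and symmetry yields $p=0$. □

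The next aim is to obtain continuous extreme functions with exactly prescribed values. By Example 1, this requires an assumption on the values.

**Definition 2.** *A function $f\in\mathcal M_m$ is* strict*, if there is a $c>0$ with $\Delta f(\mathbf x,\mathbf y,\mathbf z)\ge c\,\mu(\mathbf x)\mu(\mathbf y)\mu(\mathbf z)$ for all triples. A compact set $S\subseteq[0,1]^m$ is* thin*, if every continuous real function on $[0,1]^m$ that is locally constant outside $S$ is constant.*

The function $f_0:=3\mu^2-2\mu^3$ is strict, as $\Delta f_0=6\mu(\mathbf x)\mu(\mathbf y)\mu(\mathbf z)$. Hence $(1-\lambda)f+\lambda f_0$ is strict for all $f\in\mathcal M_m$ and $\lambda\in(0,1]$.

A compact set is thin whenever its complement is dense and has finitely many components, because a function as in Definition 2 then has only finitely many values. Examples are the empty set, finite sets and compact subsets of finite unions of hyperplanes. For $m\ge2$, the product $E^m$ of a compact nowhere dense set $E\subset[0,1]$ is also thin, since its complement is dense and is connected like the set $Y$ above.

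The proof of the following theorem uses slack in the superadditivity to absorb local changes, as in [Basu, Hildebrand, Molinaro 2017] and [Lebair, Basu 2017]. The passage from small perturbations to none follows the Baire category method for differential inclusions, see [Dacorogna, Marcellini 1999].

**Theorem 3.** *Let $m\ge2$, let $f^*\in\mathcal M_m$ be continuous and strict, and let $S$ be a thin set with $S=\mathbf w-S$ and $\mathbf o\notin S$. Equip*
$$X:=\{f\in\mathcal M_m: f\text{ is continuous and }f=f^*\text{ on }S\}$$
*with the supremum norm. Then the functions in $X$ that are extreme in $\mathcal M_m$ form a dense $G_\delta$ subset of $X$.*

*Proof.* The space $X$ is complete. Let $X_n$ consist of the functions in $X$ that have a perturbation of norm at least $1/n$. The non-extreme functions in $X$ form the union of these sets, and each $X_n$ is closed by Lemma 1 (point 4). By Baire's theorem it suffices to show that $X_n$ has no interior point. Fix $\rho\in(0,1/6]$ with $3\rho\le\mu\le1-3\rho$ on $S$.

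*Step 1: a dense subset.* We show that the functions $f\in X$ which vanish near $\mathbf o$ and satisfy, for some $\delta>0$,
$$\Delta f(\mathbf x,\mathbf y,\mathbf z)\ge2\delta\,\mu(\mathbf z)\quad\text{for all triples with }\mu(\mathbf x),\mu(\mathbf y)\ge\rho\tag{5}$$
are dense in $X$. Convex combinations with $f^*$ show that the strict functions are dense in $X$. Let $v\in X$ be strict with constant $c$, let $0<\tau<\rho/2$, and put $\chi(t):=\min\{1,\max\{0,t/\tau-1\}\}$. Define $f(\mathbf x):=\chi(\mu(\mathbf x))v(\mathbf x)$ for $\mu(\mathbf x)\le1/2$, and extend $f$ by symmetry.

The function $f$ is continuous and vanishes near $\mathbf o$. It equals $v$ where $2\tau\le\mu\le1-2\tau$, it is at most $v$ where $\mu\le1-2\tau$, and $\|f-v\|\le4m\tau$ by (1). If all entries of a triple have $\mu\le1-2\tau$, then $\Delta f\ge\Delta v$. This covers the triples in (5), with $2\delta=c\rho^2$. In any other triple one entry has $\mu>1/2$, and $\Delta f\ge0$ follows from the superadditivity of $\chi(\mu)v$. Thus $f\in X$.

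From now on let $f$ be a function in this dense subset.

*Step 2: the approximations.* Let $G_k:=\beta_K\circ F_k$ and $\varepsilon_k:=\|G_k-f\|$, so that $\varepsilon_k\to0$ by (4). If $S=\emptyset$, put $g_k:=G_k$ and $N_k:=\emptyset$, and go to Step 3. Otherwise let $D$ be the distance to $S$ in the norm $\frac1m\sum_d|x_d|$, and put
$$g_k:=\operatorname{median}\{G_k,\ f-\delta D,\ f+\delta D\},\qquad N_k:=\{\mathbf x:\delta D(\mathbf x)<\varepsilon_k\}.$$
The function $g_k$ is continuous and symmetric, and it lies between $f$ and $G_k$. It equals $f$ on $S$ and $G_k$ outside $N_k$. For large $k$ one has $2\rho\le\mu\le1-2\rho$ on $N_k$.

We show that $\Delta g_k\ge0$ for large $k$. This is clear for triples without an entry in $N_k$. So let $\mathbf x\in N_k$ and $\mu(\mathbf y)\ge\mu(\mathbf z)$. Then $\mu(\mathbf y)\ge\rho$, and (5) applies. If $2\delta\mu(\mathbf z)\ge3\varepsilon_k$, then $\Delta g_k\ge\Delta f-3\varepsilon_k\ge0$.

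The remaining vectors $\mathbf z$ tend to $\mathbf o$ uniformly as $k\to\infty$. For large $k$ they lie outside $N_k$, and $f(\beta_k(z_1),\dots,\beta_k(z_m))=0$ because $\beta_k(t)\le2t$. Hence
$$g_k(\mathbf z)=G_k(\mathbf z)=\beta_K\big(\mu(\mathbf z)/k\big)\le2\mu(\mathbf z)/k\le\delta\mu(\mathbf z).$$
Inequality (5) gives $f(\mathbf x+\mathbf z)-f(\mathbf x)\ge2\delta\mu(\mathbf z)$, while $|D(\mathbf x+\mathbf z)-D(\mathbf x)|\le\mu(\mathbf z)$. So both functions $f\pm\delta D$ increase by at least $g_k(\mathbf z)$ from $\mathbf x$ to $\mathbf x+\mathbf z$. The superadditive function $G_k$ does so too, and therefore so does the median. This means $g_k(\mathbf x)+g_k(\mathbf z)\le g_k(\mathbf x+\mathbf z)=1-g_k(\mathbf y)$.

Consequently $g_k\in X$ for large $k$, and $g_k\to f$ uniformly.

*Step 3: the perturbations become small.* Suppose that $g_k\in X_n$ for infinitely many $k$, with perturbations $p_k$ of norm at least $1/n$. For large $k$ one has $g_k=G_k$ on $[0,2\zeta]^m$, so Lemma 2 provides numbers $\alpha_k\in[-1,1]$. Along a subsequence, $\alpha_k\to\alpha$ and $p_k\to p$ uniformly, where $p$ is a continuous perturbation of $f$ with $\|p\|\ge1/n$. Put $u:=p-\alpha f$.

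Let $I\subset(0,1)^m\setminus S$ be a closed segment of positive length parallel to $\mathbf e_i$. Since $m\ge2$, there is a direction $d\ne i$. Shift $I$ in this direction by at most $1/k$, to a segment $I_k$ whose $d$-th coordinate lies in $T_k$. For large $k$, a fixed neighbourhood of $I$ lies in the cube, avoids $N_k$ and contains all the points used below.

By the growth rate of $CF_k$, every closed piece of $I_k$ of length $\zeta$ contains a regular point. Let $\mathbf x\le\mathbf x'$ be consecutive regular points of $I_k$, of levels $j$ and $j+1$. Apply Lemma 2 with the box from $\mathbf x$ to $\mathbf x'+\zeta\mathbf e_d$. It gives
$$p_k(\mathbf x')=p_k(\mathbf x+\zeta\mathbf e_d)=p_k(\mathbf x)+\alpha_k/K,$$
while $g_k(\mathbf x')=g_k(\mathbf x)+1/K$. Thus $p_k-\alpha_kg_k$ is constant on the regular points of $I_k$. In the limit, $u$ is constant on $I$.

It follows that $u$ is constant on every open box in $(0,1)^m\setminus S$. By continuity it is locally constant on $[0,1]^m\setminus S$. Since $S$ is thin, $u$ is constant. Now $u(\mathbf o)=0$ and $u(\mathbf w)=-\alpha$ yield $\alpha=0$ and $p=0$, a contradiction.

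Hence $g_k\notin X_n$ for large $k$, and the complement of $X_n$ is dense in $X$. □

**Corollary 1.** *Let $m\ge2$.*

1. *The continuous extreme VP-MDFFs form a dense $G_\delta$ set among all continuous VP-MDFFs. So do those of them that satisfy $\Delta g>0$ on all triples of non-zero vectors.*
2. *For every continuous strict $f\in\mathcal M_m$ and every $\varepsilon>0$, there is a continuous extreme $g\in\mathcal M_m$ with $\|g-f\|<\varepsilon$ that equals $f$ outside a set of Lebesgue measure less than $\varepsilon$.*

*Proof.* 1. Take $S=\emptyset$ and $f^*=f_0$. For each $n$, the continuous VP-MDFFs with $\Delta g>0$ on all triples whose entries have $\mu\ge1/n$ form an open set. This set is dense, since it contains the continuous strict functions. Baire's theorem gives the second assertion.

2. Take $f^*=f$ and $S=E^m$, where $E=1-E\subset(0,1)$ is compact, nowhere dense and of measure close to 1. □

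**Remark:** By point 1, a typical continuous VP-MDFF with $m\ge2$ is extreme although it satisfies no additivity relation besides the trivial ones and symmetry. Its extremality cannot be recognized from such relations alone.

## 5. Consequences for lower bounds and facets

Let $\Gamma_q^m:=[0,1]^m\cap\frac1q\mathbb Z^m$. The following proposition also covers discontinuous functions. It shows that for $m\ge2$ the situation of Example 1 is confined to a boundary.

**Proposition 2.** *Let $m\ge2$, let $\mathbf l_1,\dots,\mathbf l_n\in[0,1]^m$ be rational, and let $V:=\{(f(\mathbf l_1),\dots,f(\mathbf l_n)):f\in\mathcal M_m\}$. Every point in the relative interior of the convex set $V$ is produced by a continuous extreme VP-MDFF.*

*Proof.* Choose $q$ with all $\mathbf l_i\in\Gamma_q^m$. For $f\in\mathcal M_m$, let $\tilde f$ be its multilinear interpolation on this grid. Then $\tilde f(\mathbf x)$ is the expected value of $f$ after independent unbiased rounding of the coordinates to neighbouring grid values.

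Three numbers $a,b,c\ge0$ with sum $q$ can be rounded without bias so that their sum is kept. Indeed, take $\lfloor U+a\rfloor$, $\lfloor U+a+b\rfloor-\lfloor U+a\rfloor$ and $q-\lfloor U+a+b\rfloor$, with $U$ uniform in $[0,1)$. Doing this independently in each direction rounds triples to triples. Hence $\Delta\tilde f\ge0$. As $\tilde f$ is also symmetric, it is a continuous VP-MDFF.

A point in the relative interior of $V$ is therefore produced by $(1-\lambda)\tilde f+\lambda f_0$ for some $f\in\mathcal M_m$ and $\lambda\in(0,1)$. Apply Theorem 3 to this strict function and to $S=\{\mathbf l_i,\mathbf w-\mathbf l_i:i=1,\dots,n\}\setminus\{\mathbf o,\mathbf w\}$. □

The *master polytope* $P_q^m$ is the convex hull of the feasible patterns of the instance that contains all non-zero sizes in $\Gamma_q^m$. It is described by $\mathbf a\ge\mathbf o$ and by its non-trivial facets $\pi^\top\mathbf a\le1$, where $\pi\ge\mathbf o$ is rational. Each such $\pi$ is regarded as a function on $\Gamma_q^m$ with $\pi(\mathbf o)=0$. The following classical fact goes back to [Aráoz 1974]:

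(F) *Every non-trivial facet is the restriction of a VP-MDFF, and the restriction of every VP-MDFF to $\Gamma_q^m$ is a convex combination of non-trivial facets.*

Indeed, a facet extended by zero is a VP-DFF. It is dominated by a VP-MDFF, and a facet cannot be strengthened. Conversely, a valid inequality is dominated by a convex combination of non-trivial facets, and comparable symmetric functions are equal.

The last theorem shows that for $m\ge2$ no neighbourhood of a continuous VP-MDFF can be discarded without losing the best bound on some instance. It also gives a finite form of Theorem 2.

**Theorem 4.**

*(a) Let $m\ge2$, let $f\in\mathcal M_m$ be continuous, and let $\varepsilon>0$. For every sufficiently large $q$ there is an instance with sizes in $\Gamma_q^m$ such that every $v\in\mathcal M_m$ maximizing $z[v]$ satisfies $\|v-f\|\le\varepsilon$. In particular, $P_q^m$ has a facet $\pi$ with $|\pi-f|\le\varepsilon$ on $\Gamma_q^m$.*

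*(b) Let $m\ge1$, and let $\sum_i\pi_ia_i\le1$ be valid for the feasible patterns of an mD-VPP instance with rational sizes $\mathbf l_i$. Assume that the $\pi_i\ge0$ are rational and that none of them can be increased without losing validity. Then, for some $q$, the polytope $P_q^{m+1}$ has a non-trivial facet with the coefficient $\pi_i$ at $(\mathbf l_i,\mu(\mathbf l_i))$ for all $i$.*

*Proof.* (a) By Corollary 1 there is a continuous extreme $g$ with $\|g-f\|\le\varepsilon/2$. Choose a finite grid $\Gamma$ such that $g$ varies by at most $\varepsilon/4$ on each cell, and let
$$A:=\Big\{v\in\mathcal M_m:\max_\Gamma|v-g|\ge\varepsilon/4\Big\}.$$
By monotonicity, every $v\in\mathcal M_m\setminus A$ satisfies $\|v-g\|\le\varepsilon/2$ and hence $\|v-f\|\le\varepsilon$. We may therefore assume $A\ne\emptyset$.

The set $A$ is compact under pointwise convergence. By Milman's theorem [Phelps 2001, Proposition 1.5], all extreme points of its compact closed convex hull lie in $A$. Since $g\notin A$ is extreme in $\mathcal M_m$, it does not belong to this hull. The separation theorem gives finitely many points $\mathbf l_i$ and real numbers $b_i$ with
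$$\sum_ib_ig(\mathbf l_i)>\max_{v\in A}\sum_ib_iv(\mathbf l_i).\tag{6}$$
If $b_i<0$, replace $(b_i,\mathbf l_i)$ by $(-b_i,\mathbf w-\mathbf l_i)$, which changes both sides by the same constant. After a small change and a scaling, the $b_i$ are positive integers.

Now round the $\mathbf l_i$ down to $\Gamma_q^m$, merge equal sizes and drop zero vectors. The right side of (6) does not increase. For large $q$ the left side changes arbitrarily little, because $g$ is continuous. So (6) persists, and no maximizer of $z$ lies in $A$. By (F), some maximizer restricts to a facet.

(b) Let $k$ be an even common denominator of the sizes. The function with the values $\pi_i$ at $\mathbf l_i$ and $0$ elsewhere is dominated by a VP-MDFF, which must again have the values $\pi_i$. By (F), a convex combination of facets of $P_k^m$ has these values, and its weights can be chosen rational. Thus some VP-MDFF has the values $\pi_i$ and is rational on $\Gamma_k^m$.

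Compose this function in each coordinate with $\gamma_k$, which maps $[0,1]$ onto $\Gamma_k^1$ and fixes the points of this grid. The result is an $f\in\mathcal M_m$ with $f(\mathbf l_i)=\pi_i$ and with finitely many values, all rational. Let $g$ be the function of Theorem 2 with $\eta=1/(2m)$. Choose a multiple $q$ of $mk$ such that all numbers $q\eta f(\mathbf x)$ are integers.

By (F), the restriction of $g$ to $\Gamma_q^{m+1}$ is a convex combination of facets. Let $\pi'$ occur in it with weight $\theta>0$, and put $p:=\theta(\pi'-g)$. Both $g+p$ and $g-p$ are restrictions of VP-MDFFs, so points 1–3 of Lemma 1 hold on the grid. By the choice of $q$, the proof of Theorem 2(a) then uses only grid points, and it gives $p=0$. Hence $\pi'=g$ on the grid, and Theorem 2(b) gives the required coefficients. □

## 6. Conclusions

In vector packing, extremality is a weak selection criterion. Every VP-MDFF becomes the restriction of an extreme one after a single redundant constraint is added. For $m\ge2$ a typical continuous VP-MDFF is already extreme, and a family that attains the best bound on all instances must come arbitrarily close to every continuous VP-MDFF. Two questions are not settled here: which discontinuous VP-MDFFs are uniform limits of extreme ones, and how far the thinness of $S$ in Theorem 3 can be relaxed.
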